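# A cutting-plane algorithm and complexity bounds for variational inequalities with equilibrium and fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a continuous, strongly monotone variational inequality in $\mathbb R^n$ whose feasible points solve a pseudomonotone equilibrium problem and are fixed by a closed demicontractive mapping. We give an algorithm that uses no constant of the problem and converges with an explicit error estimate. Convergence is R-linear if the bifunction is locally Hölder continuous and the constraints satisfy a local Hölder error bound of any order, and also whenever the constraints are semialgebraic. The estimate has the best possible order in the following sense. For $n\ge3$, small $\varepsilon$ and any error bound function $\psi(s)\le s/(600n)$, there is a class of problems on which the algorithm reaches accuracy $\varepsilon$ with $O(n\log(1/\psi(\varepsilon^2/8)))$ evaluations, while every method, randomized or not, needs at least a constant times $n\log(1/\psi(18\varepsilon^2))$.

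## 1. Introduction

Let $C$ be a nonempty closed convex subset of the Euclidean space $\mathbb R^n$, and let $\Omega\supseteq C$ be open and convex. Consider mappings $G:C\to\mathbb R^n$ and $T:C\to C$, and a bifunction $f:C\times\Omega\to\mathbb R$ with $f(x,x)=0$ on $C$. The problem $\mathrm{VIEFP}(C,f,T,G)$ is

$$\text{Find } x^*\in S \text{ such that } \langle G(x^*),y-x^*\rangle\ge0\quad\forall y\in S.\tag{1}$$

Here $S=S_f\cap\mathrm{Fix}(T)$, and $S_f$ denotes the solution set of the equilibrium problem

$$\text{Find } u\in C \text{ such that } f(u,y)\ge0\quad\forall y\in C.\tag{2}$$

Building on Maingé (2008), Dinh (2015, Theorem 3.4) proved that an extragradient-viscosity method converges to the solution of (1). There $f$ is pseudomonotone with respect to $S_f$, $T$ is closed and demicontractive, and $G$ is Lipschitz and strongly monotone. The theorem gives no rate, and the method is sublinear even on a one-dimensional affine problem (Remark 3.2). For fixed point constraints, Cegielski, Gibali, Reich, and Zalas (2013) obtained convergence without Lipschitz continuity of $G$.

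Rates have been studied mainly when (2) is a monotone variational inequality. See Lampariello, Priori, and Sagratella (2022), Samadi and Yousefian (2023), Dvurechensky, Marschner, Shtern, and Staudigl (2025), and Boţ, Chenchene, Csetnek, and Hulett (2027). The general estimates in these papers are negative powers of the number $N$ of iterations. For instance, Dvurechensky et al. obtain gaps of order $N^{-1}$, up to logarithms, when $G$ is strongly monotone. Stronger conclusions rest on conditions such as weak sharpness. We know of no linear rate for (1) under a Hölder error bound of arbitrary order.

In this paper we prove the following.

1. A parameter-free algorithm converges under the assumptions of Dinh (2015), as made precise in Section 2, with $G$ continuous instead of Lipschitz. Its error after $N$ steps is bounded by a modulus of the problem evaluated at $2^{-N/(60n)}$ (Theorem 3.3).
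2. If $f$ is locally $\alpha$-Hölder in its first variable and an error bound of order $q$ holds near $x^*$, the error is $O(2^{-\alpha N/(240qn)})$. The algorithm knows neither exponent. R-linear convergence also holds whenever $C$, $f$ and $T$ are semialgebraic (Corollary 3.4).
3. For $n\ge3$, small $\varepsilon$ and every error bound function $\psi(s)\le s/(600n)$, the resulting complexity is optimal on a class of problems with $f=0$ and $G(x)=x$. Optimality is up to absolute constants in front of the bound and inside $\psi$ (Theorem 4.1).

We count evaluations of the data, in exact arithmetic. The bounds depend on $n$, so they improve on dimension-free estimates when the accuracy is high relative to the dimension.

Several ingredients are due to others. Ellipsoid methods were applied to strongly monotone variational inequalities by Lüthi (1985), and to nonexpansive fixed point problems by Huang, Khachiyan, and Sikorski (1999). Our cut for (2) comes from Solodov and Svaiter (1999) and Dinh and Muu (2015). Anagnostides, Farina, Sandholm, and Zhang (2025) used such extragradient cuts in the ellipsoid method for single-level problems under the Minty condition. Our averaging step is an accuracy certificate in the sense of Nemirovski, Onn, and Rothblum (2010). These results do not apply directly to (1): the set $S$ may be unbounded and have empty interior, the algorithm may never meet it, and a cut produced by $G$ outside $S$ may remove $x^*$.

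Section 2 collects auxiliary facts. Section 3 contains the algorithm and its analysis, and Section 4 the lower bound. Section 5 treats variational inequality constraints, including a case in which $G$ is only monotone.

## 2. Preliminaries

We write $B(x,R)$ for a closed ball, $d(x,K)$ for the distance from $x$ to $K$, and $P_K$ for the projection onto a nonempty closed convex set $K$. We use the standard inequality

$$\langle x-P_K(x),y-P_K(x)\rangle\le0\quad\forall y\in K.\tag{3}$$

**Definition 2.1** Let $\mathrm{Fix}(T)\ne\emptyset$ and $\mu\in[0,1)$. The mapping $T$ is *$\mu$-demicontractive* if $\|T(u)-x\|^2\le\|u-x\|^2+\mu\|u-T(u)\|^2$ for all $u\in C$ and $x\in\mathrm{Fix}(T)$. Equivalently,

$$\langle u-T(u),u-x\rangle\ge\tfrac{1-\mu}{2}\|u-T(u)\|^2.\tag{4}$$

For $\mu=0$ it is called *quasi-nonexpansive*.

Throughout, $S\neq\emptyset$. We shall use these assumptions.

(A1) $f(\cdot,y)$ is continuous on $C$ for every $y\in\Omega$.

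(A2) $f(x,\cdot)$ is convex on $\Omega$ for every $x\in C$.

(A3) $f$ is pseudomonotone with respect to $S_f$, that is, $f(y,x)\le0$ for all $x\in S_f$ and $y\in C$.

(A4) $T$ is $\mu$-demicontractive, and $u^j\to u$ together with $u^j-T(u^j)\to0$ implies $T(u)=u$.

(A5) $G$ is continuous, and $\langle G(x)-G(y),x-y\rangle\ge\beta\|x-y\|^2$ on $C$ for some $\beta>0$.

Dinh (2015) leaves $\Omega$ unspecified. We read (A1) and (A2) in the form required by that paper's use of Rockafellar (1970, Theorem 24.5). Every closed demicontractive mapping satisfies (A4).

**Lemma 2.1** *Under (A1)–(A4), $S$ is closed and convex. If (A5) also holds, problem (1) has exactly one solution.*

*Proof* Suppose that $x\in C$ satisfies $f(y,x)\le0$ for all $y\in C$, and put $y_s=x+s(y-x)$ for $s\in(0,1)$. By convexity, $0=f(y_s,y_s)\le sf(y_s,y)$. Letting $s\to0$ gives $x\in S_f$. With (A3), this shows that $S_f=\{x\in C:f(y,x)\le0\ \forall y\in C\}$, which is closed and convex.

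Likewise, $\mathrm{Fix}(T)$ is the set of $x\in C$ satisfying (4) for all $u\in C$, as the choice $u=x$ shows. The last assertion is Theorem 2.3.3 of Facchinei and Pang (2003). $\square$

Let $\partial_2f(z,z)$ be the subdifferential at $z$ of the function $f(z,\cdot)$ on $\Omega$. For $u\in C$ define

$$y(u)=\operatorname*{argmin}_{y\in C}\Big\{f(u,y)+\tfrac12\|y-u\|^2\Big\},\qquad r(u)=\max\{\|u-y(u)\|,\|u-T(u)\|\}.$$

The residual $r$ vanishes on $S$.

**Lemma 2.2** *Assume (A1)–(A4).*

1. *$f$ is continuous on $C\times\Omega$, and $\partial_2f(z,z)$ is bounded uniformly for $z$ in a compact subset of $C$.*
2. *$\|u-y(u)\|^2\le-f(u,y(u))$, and $y(\cdot)$ is bounded on bounded sets.*
3. *If $u^j\to u$ and $r(u^j)\to0$, then $u\in S$.*

*Proof* (1) A finite function that is convex in a variable ranging over an open convex set, and continuous in a variable ranging over a locally compact space, is jointly continuous (Rockafellar, 1970, Theorem 10.7). If $V\subseteq C$ is compact, take $\delta>0$ with $V+B(0,\delta)\subseteq\Omega$. For $z\in V$ and $0\ne w\in\partial_2f(z,z)$ we have $\delta\|w\|\le f(z,z+\delta w/\|w\|)$, which is bounded.

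(2) The objective defining $y(u)$ is $1$-strongly convex and vanishes at $u$. This gives the inequality. For $w\in\partial_2f(u,u)$ we have $-f(u,y(u))\le\langle w,u-y(u)\rangle$, so $\|u-y(u)\|\le\|w\|$.

(3) By (A4), $T(u)=u$. Since $y(u^j)\to u$, passing to the limit in the definition of $y(u^j)$ gives $f(u,y)+\frac12\|y-u\|^2\ge0$ for all $y\in C$. Replace $y$ by $u+s(y-u)$, use convexity, divide by $s$ and let $s\to0$. We obtain $u\in S_f$. $\square$

The next result underlies the inscribed ellipsoid method of Tarasov, Khachiyan, and Erlikh (1988).

**Lemma 2.3** (Khachiyan, 1990) *For a convex body $K$, let $v(K)$ be the volume of its largest inscribed ellipsoid, and let $c$ be the center of that ellipsoid. Then, for every $g\ne0$,*

$$v(\{x\in K:\langle g,x-c\rangle\le0\})\le0.85\,v(K).$$

## 3. An extragradient cutting-plane algorithm for VIEFP$(C,f,T,G)$

**Algorithm 1.**

**Initialization.** Choose $x^0\in C$.

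**Iteration $k$** ($k=1,2,\dots$). Put

$$t=t_k=2^{-2^k},\qquad N_k=15n2^k,\qquad \Pi_0=x^0+[-1/t,1/t]^n,\qquad\mathcal A=\emptyset.$$

For $i=1,\dots,N_k$ perform Steps 1–4, and then perform Step 5.

**Step 1.** Let $c^i$ be the center of the largest ellipsoid inscribed in $\Pi_{i-1}$, and let $u^i=P_C(c^i)$.

**Step 2.** Compute $y^i=y(u^i)$, $z^i=(1-t)u^i+ty^i$ and some $w^i\in\partial_2f(z^i,z^i)$.

**Step 3.** Define $g^i$ by the first rule that applies.

- (a) If $\|c^i-u^i\|>t^2$, take $g^i=c^i-u^i$.
- (b) If $\|u^i-T(u^i)\|>t$, take $g^i=u^i-T(u^i)$.
- (c) If $\langle w^i,u^i-y^i\rangle>2t\|w^i\|$, take $g^i=w^i$.
- (d) If $\|G(u^i)\|>1/t$, take $g^i=c^i-x^0$.
- (e) Otherwise take $g^i=G(u^i)$ and add $i$ to $\mathcal A$.

**Step 4.** Set $\Pi_i=\{x\in\Pi_{i-1}:\langle g^i,x-c^i\rangle\le0\}$.

**Step 5.** Form the polytope

$$Q=\{x:\ \|x-x^0\|_\infty\le1/t-t^2,\ \ \langle g^i,x-c^i\rangle\le-t^2\|g^i\|\ \ \forall i\notin\mathcal A\}.$$

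If $Q$ or $\mathcal A$ is empty, set $x^k=x^{k-1}$. Otherwise find a probability vector $(\xi_i)_{i\in\mathcal A}$ minimizing

$$\max_{x\in Q}\sum_{i\in\mathcal A}\xi_i\langle G(u^i),u^i-x\rangle,$$

and set $x^k=\sum_{i\in\mathcal A}\xi_iu^i$.

We call one pass through Steps 1–4 a *cut*. We write $\hat x^N$ for the last iterate $x^k$ available after $N$ cuts in total, and we put

$$\tau_N=2^{-N/(60n)}.$$

**Remark 3.1**

1. A cut needs one projection onto $C$, one strongly convex program, one subgradient, and at most one value each of $T$ and $G$. There is no linesearch.
2. Finding $c^i$ is a convex program, and Step 5 is a linear program by duality. Neither requires further evaluations of the data.
3. Each cut passes through an interior point, so every $\Pi_i$ is a convex body.
4. The first $k$ iterations contain $30n(2^k-1)$ cuts. If $\hat x^N$ is the output of iteration $k$, then $N<60n2^k$, and hence

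$$t_k<\tau_N.\tag{5}$$

For $R\ge0$ put

$$M_R=\max\{\|G(u)\|:u\in C\cap B(x^0,R+1)\},\qquad\Gamma_R=\max\Big\{R+1,\ M_R,\ \frac4{1-\mu}\Big\}.$$

The first lemma shows that the weights $\xi_i$ work for all feasible points in a ball at once.

**Lemma 3.1** *Assume (A1)–(A4), and let $G$ be continuous. Suppose that $S\cap B(x^0,R)\ne\emptyset$ and $1/t_k\ge\Gamma_R$. Then, at iteration $k$, the sets $Q$ and $\mathcal A$ are nonempty and*

$$\sum_{i\in\mathcal A}\xi_i\langle G(u^i),u^i-x\rangle\le2t_k\quad\forall x\in S\cap B(x^0,R).\tag{6}$$

*Proof* Write $t=t_k\le1/4$, and let $x\in S\cap B(x^0,R)$. We first show that $x\in Q$. The box constraint holds because $R\le1/t-1$. Fix $i\notin\mathcal A$ and omit the index. We claim that

$$g\ne0\quad\text{and}\quad\langle g,x-c\rangle\le-t^2\|g\|.\tag{7}$$

In case (a), inequality (3) gives $\langle g,x-c\rangle\le-\|g\|^2$, and $\|g\|>t^2$.

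In the remaining cases $\|c-u\|\le t^2$. In cases (b) and (c), where $g\neq0$ by the test, it is therefore enough to prove $\langle g,x-u\rangle\le-2t^2\|g\|$. In case (b), by (4) and $t\le(1-\mu)/4$,

$$\langle g,x-u\rangle\le-\tfrac{1-\mu}2\,t\|g\|\le-2t^2\|g\|.$$

In case (c), (A3) gives $\langle w,x-z\rangle\le f(z,x)\le0$. Hence

$$\langle w,x-u\rangle\le\langle w,z-u\rangle=-t\langle w,u-y\rangle\le-2t^2\|w\|.$$

In case (d), $\|G(u)\|>M_R$, so $\|u-x^0\|>R+1$. Thus $\|g\|>R+1-t^2\ge R+t^2$, and

$$\langle g,x-c\rangle=\langle g,x-x^0\rangle-\|g\|^2\le(R-\|g\|)\|g\|\le-t^2\|g\|.$$

This proves (7), so $S\cap B(x^0,R)\subseteq Q$.

Next we show that for every $p\in Q$ there is $i\in\mathcal A$ with

$$\langle G(u^i),u^i-p\rangle\le2t.\tag{8}$$

If some $g^i$ is zero, then $i\in\mathcal A$ by (7), and (8) is trivial. Otherwise Lemma 2.3 applies to every cut. Let $v_n$ be the volume of the unit ball. The largest ellipsoid in the cube $\Pi_0$ is its inscribed ball, and $0.85^5<1/2$. Therefore

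$$v(\Pi_{N_k})<2^{-3n2^k}\,t^{-n}v_n=t^{2n}v_n,$$

so $\Pi_{N_k}$ contains no ball of radius $t^2$.

By the definition of $Q$, the ball $B(p,t^2)$ lies in $\Pi_0$ and satisfies every cut with index outside $\mathcal A$. Hence there are $p'\in B(p,t^2)$ and $i\in\mathcal A$ with $\langle g^i,p'-c^i\rangle>0$. For this index, $g^i=G(u^i)$, $\|g^i\|\le1/t$ and $\|u^i-c^i\|\le t^2$. It follows that

$$\langle g^i,u^i-p\rangle\le\langle g^i,c^i-p'\rangle+2t^2\|g^i\|\le2t,$$

which is (8).

In particular $\mathcal A\ne\emptyset$. By the minimax theorem, the optimal value in Step 5 equals

$$\max_{p\in Q}\min_{i\in\mathcal A}\langle G(u^i),u^i-p\rangle\le2t.$$

This yields (6). $\square$

Assume (A1)–(A5) for the rest of this section. Let $x^*$ be the solution of (1), and put

$$\gamma=\|G(x^*)\|,\qquad\Gamma=\Gamma_{\|x^0-x^*\|},\qquad U=C\cap B(x^*,2\gamma/\beta).$$

By Lemma 2.2 we can choose a set $V$, the intersection of $C$ with a closed ball, that contains $U$ and $y(U)$. Let $W<\infty$ be the supremum of $\|w\|$ over $w\in\partial_2f(z,z)$ and $z\in V$. Define

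$$\kappa(t)=\sup\{|f(z,y)-f(u,y)|:\ u,z,y\in V,\ \|z-u\|\le t\operatorname{diam}V\},$$

$$\chi(t)=\max\Big\{t,\sqrt{\kappa(t)+2Wt}\Big\},\qquad\omega(s)=\sup\{d(u,S):u\in U,\ r(u)\le s\}.$$

These functions are nondecreasing. By Lemma 2.2 and compactness, each tends to $0$ with its argument.

**Lemma 3.2** *At iteration $k$, if $i\in\mathcal A$ and $u^i\in U$, then $r(u^i)\le\chi(t_k)$.*

*Proof* Omit the indices. Since rule (b) did not apply, $\|u-T(u)\|\le t$. The points $u,y,z$ belong to $V$. Since rule (c) did not apply,

$$f(z,y)\ge\langle w,y-z\rangle=-(1-t)\langle w,u-y\rangle\ge-2Wt.$$

By Lemma 2.2(2), $\|u-y\|^2\le-f(u,y)\le\kappa(t)+2Wt$. $\square$

We can now prove the main result.

**Theorem 3.3** *Suppose that $S\neq\emptyset$ and (A1)–(A5) hold. Then the iterates of Algorithm 1 converge to the unique solution $x^*$ of* $\mathrm{VIEFP}(C,f,T,G)$. *Moreover, for every $N\ge60n\log_2\Gamma$,*

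$$\|\hat x^N-x^*\|^2\le\frac2\beta\Big[2\tau_N+\gamma\,\omega\big(\chi(\tau_N)\big)\Big].\tag{9}$$

*Proof* Since $\Gamma\ge4$, at least one iteration has been completed. Let $k$ be the last one. By (5), $1/t_k\ge\Gamma$, so (6) holds with $x=x^*$. Strong monotonicity gives

$$\beta\sum_{i\in\mathcal A}\xi_i\|u^i-x^*\|^2\le2t_k+\sum_{i\in\mathcal A}\xi_i\langle G(x^*),x^*-u^i\rangle.\tag{10}$$

We estimate each term of the last sum.

*Case 1: $u^i\notin U$.* Then $\gamma<\frac\beta2\|u^i-x^*\|$, and so

$$\langle G(x^*),x^*-u^i\rangle\le\tfrac\beta2\|u^i-x^*\|^2.\tag{11}$$

*Case 2: $u^i\in U$.* By (1) with $y=P_S(u^i)$ and by Lemma 3.2,

$$\langle G(x^*),x^*-u^i\rangle\le\langle G(x^*),P_S(u^i)-u^i\rangle\le\gamma\,d(u^i,S)\le\gamma\,\omega(\chi(t_k)).\tag{12}$$

Insert (11) and (12) into (10). By convexity of the squared norm,

$$\tfrac\beta2\|x^k-x^*\|^2\le\tfrac\beta2\sum_{i\in\mathcal A}\xi_i\|u^i-x^*\|^2\le2t_k+\gamma\,\omega(\chi(t_k)).$$

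Now (9) follows from (5), and its right side tends to $0$. $\square$

A nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ is an *error bound function* of the problem if

$$r(u)\ge\psi(d(u,S))\quad\forall u\in U\setminus S.$$

This is a modulus of regularity in the sense of Kohlenbach, López-Acedo, and Nicolae (2019). Its existence is not an extra assumption: by Lemma 2.2(3), one may take

$$\psi(s)=\min\big\{1,\ \inf\{r(u):u\in U,\ d(u,S)\ge s\}\big\}.$$

**Corollary 3.4** *Let the assumptions of Theorem 3.3 hold. In parts 1 and 2, suppose also that $\kappa(t)\le Lt^\alpha$ for some $L\ge0$ and $\alpha\in(0,1]$. This holds if $f(\cdot,y)$ is $\alpha$-Hölder on $V$, uniformly in $y\in V$.*

1. *Let $\psi$ be an error bound function and $L_1=\max\{1,\sqrt{L+2W}\}$. Then $\|\hat x^N-x^*\|\le\varepsilon$ whenever*
$$N>60n\max\Big\{\log_2\Gamma,\ \ \log_2\frac8{\beta\varepsilon^2},\ \ \frac2\alpha\log_2\frac{L_1}{\psi(\beta\varepsilon^2/(4\gamma))}\Big\}.$$
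*The third term is omitted if $\gamma=0$.*
2. *If $d(u,S)^q\le H\,r(u)$ for all $u\in C\cap B(x^*,\varrho)$, with $q\ge1$ and $H,\varrho>0$, then*
$$\|\hat x^N-x^*\|=O\big(2^{-\alpha N/(240qn)}\big).$$
3. *If $C$, $T$ and the restriction of $f$ to $C\times C$ are semialgebraic, then $\|\hat x^N-x^*\|=O(\theta^N)$ for some $\theta\in(0,1)$.*

*Proof* In parts 1 and 2 we have $\chi(t)\le L_1t^{\alpha/2}$ for $t\le1$.

(1) The condition on $N$ gives $\tau_N\le\beta\varepsilon^2/8$. If $\gamma>0$, it also gives $\chi(\tau_N)<\psi(\beta\varepsilon^2/(4\gamma))$, and hence $\omega(\chi(\tau_N))\le\beta\varepsilon^2/(4\gamma)$. Apply (9).

(2) For large $k$ we have $\gamma\,\omega(\chi(t_k))\le\beta\varrho^2/2$. By (12), inequality (11) then also holds for the points $u^i\in U\setminus B(x^*,\varrho)$ with $i\in\mathcal A$. For those in $U\cap B(x^*,\varrho)$, Lemma 3.2 gives $d(u^i,S)\le(H\chi(t_k))^{1/q}$. Thus (10) yields

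$$\tfrac\beta2\|x^k-x^*\|^2\le2t_k+\gamma\,(H\chi(t_k))^{1/q}=O\big(t_k^{\alpha/(2q)}\big),$$

and we conclude by (5).

(3) By the Tarski–Seidenberg theorem, $S$, $r$, $\kappa$, $\chi$ and $\omega$ are semialgebraic. A semialgebraic function of one variable that tends to $0$ as $s\downarrow0$ is $O(s^a)$ for some $a>0$ (see van den Dries & Miller, 1996). Apply this to $\omega\circ\chi$ in (9). $\square$

**Remark 3.2** The method of Dinh (2015) does not have the property in part 3. Take $C=\mathbb R$, $f=0$, $T\equiv1$ and $G(x)=x$, so that $x^*=1$. With stepsizes $\lambda_k>0$, $\sum\lambda_k=\infty$, and relaxation parameters $\mu_k\le1/2$, that method reads

$$x^{k+1}-1=(1-\mu_k)(x^k-1-\lambda_kx^k).$$

Hence $\lambda_k|x^k|\le|x^k-1|+2|x^{k+1}-1|$. If the errors $|x^k-1|$ were summable, then $x^k\to1$ and $\sum\lambda_k<\infty$, a contradiction. So no such stepsizes give even summable errors.

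## 4. A matching lower bound

Fix a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$. Let $\mathcal T_n(\psi)$ consist of the continuous quasi-nonexpansive mappings $T:\mathbb R^n\to\mathbb R^n$ such that

$$d(0,\mathrm{Fix}(T))\le2,\qquad\|x-T(x)\|\ge\psi\big(d(x,\mathrm{Fix}(T))\big)\quad\forall x\notin\mathrm{Fix}(T).$$

For such $T$, consider problem (1) with $C=\mathbb R^n$, $f=0$ and $G(x)=x$. It satisfies (A1)–(A5), $G$ is Lipschitz, and $x^*=P_{\mathrm{Fix}(T)}(0)$.

A *method* evaluates $T$ at adaptively chosen points and returns a point. It may use randomness and may know $\psi$ and $\varepsilon$. Let $\mathcal N_n(\psi,\varepsilon)$ be the least $N$ for which some method with at most $N$ evaluations returns a point of $B(x^*,\varepsilon)$ with probability at least $3/4$, for every $T\in\mathcal T_n(\psi)$.

**Theorem 4.1** *Let $n\ge3$, $0<\varepsilon\le1/(32n)$, and $\psi(s)\le s/(600n)$ for all $s>0$. Then*

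$$\frac n{96}\log_2\frac1{\psi(18\varepsilon^2)}\ \le\ \mathcal N_n(\psi,\varepsilon)\ \le\ 1+60n\log_2\frac1{\psi(\varepsilon^2/8)}.$$

*Algorithm 1 with $x^0=0$ achieves the upper bound without knowing $\psi$.*

The lower bound uses the device of revealing a hidden point one binary digit at a time, as in Nemirovski and Yudin (1983) and Braun, Guzmán, and Pokutta (2017). Here the digits must be carried by a continuous mapping with a prescribed error bound, and a last digit must move the solution by more than $2\varepsilon$.

*Proof* **Upper bound.** We have $\beta=1$, $\gamma\le2$, $\Gamma=4$ and $\chi(t)=t$. If $N>60n\log_2(1/\psi(\varepsilon^2/8))$, then $\tau_N<\psi(\varepsilon^2/8)\le\varepsilon^2/8$. Hence $N\ge60n\log_2\Gamma$ and $\omega(\tau_N)\le\varepsilon^2/8$. Now (9) gives $\|\hat x^N-x^*\|\le\varepsilon$.

**Lower bound.** *Step 1: Parameters.* Put

$$m=n-2,\qquad\Lambda=\log_2\frac1{\psi(18\varepsilon^2)},\qquad\bar\ell=\Big\lfloor\frac{\Lambda-\log_2m}4\Big\rfloor-1,\qquad J=m\bar\ell.$$

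The hypotheses give $\psi(18\varepsilon^2)\le2^{-15}n^{-3}$, so $\Lambda\ge15+3\log_2n\ge18$. Therefore $\bar\ell\ge\Lambda/6-3/4\ge\Lambda/8$. Since $m\ge n/3$,

$$J\ge n\Lambda/24.\tag{13}$$

Write each $j\in\{1,\dots,J\}$ as $j=(\ell-1)m+i$ with $1\le i\le m$, and put $h_j=4^{-\ell-1}m^{-1/2}$. By the choice of $\bar\ell$,

$$h_j^2\ge16^{-\bar\ell-1}/m\ge\psi(18\varepsilon^2).\tag{14}$$

*Step 2: Nested sets.* Let $b=3\varepsilon$. In the plane take

$$p=(b,1),\qquad p_+=(0,1),\qquad p_-=(0,1+b^2).$$

Let $\Delta$ be the triangle with these vertices, and let $\Delta_\pm$ be the segment $[p_\pm,p]$. Every point of $\Delta$ is within $b^2$ of each segment. The point of $\Delta_+$ nearest to the origin is $p_+$. The point of $\Delta_-$ nearest to the origin is $p$, because $\langle p,p_--p\rangle=0$. These two points are $3\varepsilon$ apart.

For $\sigma\in\{-1,1\}^{J+1}$ define $a(\sigma)\in\mathbb R^m$ and $S_\sigma\subset\mathbb R^n$ by

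$$a(\sigma)_i=m^{-1/2}\sum_{\ell=1}^{\bar\ell}\sigma_{(\ell-1)m+i}\,4^{-\ell},\qquad S_\sigma=\{a(\sigma)\}\times\Delta_{\sigma_{J+1}}.$$

Since $\|a(\sigma)\|\le1/3$, we have $d(0,S_\sigma)\le2$.

For $j\le J$, let $A_j$ be the convex hull of the points $a(\sigma')$ for which $\sigma'$ agrees with $\sigma$ in the first $j$ places. This set is a box. Put $K_j=A_j\times\Delta$ and $K_{J+1}=S_\sigma$. Each $K_j$ contains $S_\sigma$ and depends only on $\sigma_1,\dots,\sigma_j$. For $j=(\ell-1)m+i\le J$ we note two facts.

(i) The two sets $K_j$ obtained from $\sigma_j=\pm1$, with the earlier signs fixed, are more than $4h_j$ apart. Indeed, in coordinate $i$ they are separated by at least

$$2m^{-1/2}\big(4^{-\ell}-4^{-\ell}/3\big)=16h_j/3.$$

(ii) Every point of $K_j$ is within $11\sqrt m\,h_j+b^2$ of $S_\sigma$. Indeed, the first $\ell-1$ digits of each coordinate are fixed, so every edge of $A_j$ has length at most $\frac83m^{-1/2}4^{-\ell}=32h_j/3$.

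*Step 3: The mappings.* Define

$$\phi_j(x)=\min\{1,\max\{0,2-d(x,K_j)/h_j\}\}\quad(j\le J),\qquad\phi_{J+1}=0,$$

and $\pi_j=\phi_1\cdots\phi_{j-1}(1-\phi_j)$. The functions $\pi_j$ are continuous and nonnegative, and their sum is $1$. Set

$$T_\sigma(x)=\sum_{j=1}^{J+1}\pi_j(x)P_{K_j}(x).$$

This mapping is continuous, and $\|T_\sigma(x)-s\|\le\|x-s\|$ for all $s\in S_\sigma$. In particular it fixes $S_\sigma$.

Let $\delta=d(x,S_\sigma)>0$ and $s=P_{S_\sigma}(x)$. By (3),

$$\delta\,\|x-T_\sigma(x)\|\ge\langle x-T_\sigma(x),x-s\rangle\ge\sum_j\pi_j(x)\,d(x,K_j)^2.\tag{15}$$

We claim that $d(x,K_j)^2\ge\delta\psi(\delta)$ whenever $\pi_j(x)>0$. For $j=J+1$ this follows from $\psi(\delta)\le\delta$. For $j\le J$, the inequality $\pi_j(x)>0$ implies $d(x,K_j)>h_j$, and there are two cases.

- If $\delta\ge2b^2$, then (ii) gives $\delta\le12\sqrt m\,d(x,K_j)+\delta/2$. Hence $d(x,K_j)^2\ge\delta^2/(576m)\ge\delta\psi(\delta)$.
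- If $\delta<2b^2=18\varepsilon^2$, then $\delta<1$, and (14) gives $d(x,K_j)^2\ge\psi(18\varepsilon^2)\ge\delta\psi(\delta)$.

The claim and (15) yield $\|x-T_\sigma(x)\|\ge\psi(\delta)>0$. Thus $\mathrm{Fix}(T_\sigma)=S_\sigma$ and $T_\sigma\in\mathcal T_n(\psi)$.

*Step 4: Counting evaluations.* Define the *depth* of $x$ as the least $j$ with $\phi_j(x)=0$. Whether the depth is at least $j$ is decided by $x$ and $\sigma_1,\dots,\sigma_{j-1}$. If it is less than $j$, these data also determine $T_\sigma(x)$.

Fix a deterministic method with at most $N$ evaluations, and draw $\sigma$ uniformly at random. For $j\le J+1$, let $E_j$ be the event that some queried point has depth at least $j$. On $E_j$, let $v^j$ be the first such point. By induction along the queries, $\sigma_1,\dots,\sigma_{j-1}$ determine whether $E_j$ occurs. They also determine $v^j$ if it occurs, and the output if it does not.

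Let $j\le J$, and condition on values of $\sigma_1,\dots,\sigma_{j-1}$ for which $E_j$ occurs. By (i), at least one of the two values of $\sigma_j$ gives $d(v^j,K_j)\ge2h_j$, and then $v^j$ has depth exactly $j$. So a point of depth exactly $j$ is queried with probability at least $\Pr(E_j)/2\ge\Pr(E_{J+1})/2$. Summing over $j$ gives

$$N\ge J\Pr(E_{J+1})/2.$$

Outside $E_{J+1}$ the output does not depend on $\sigma_{J+1}$, whereas changing $\sigma_{J+1}$ moves $x^*$ by $3\varepsilon$. The probability of success is therefore at most

$$\Pr(E_{J+1})+\tfrac12\big(1-\Pr(E_{J+1})\big)\le\tfrac12+N/J.$$

Conditioning on the random choices extends this bound to randomized methods. Success with probability $3/4$ for every $\sigma$ thus requires $N\ge J/4$, and (13) completes the proof. $\square$

**Remark 4.1** Let $n$, $\varepsilon$ and $\psi$ be as in Theorem 4.1.

1. For $\psi(s)=\min\{s,s^q\}/(600n)$ with $q\ge1$, the theorem gives $\mathcal N_n(\psi,\varepsilon)=\Theta(nq\log(1/\varepsilon))$ with absolute constants. So the dependence on $n$ and $q$ in the exponent of Corollary 3.4(2) has the right order.
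2. For fixed $n$, we have $\mathcal N_n(\psi,\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$ if and only if $\psi(s)\ge s^q$ for some $q$ and all small $s$. A Hölder error bound is therefore necessary for a linear rate that is uniform on the class.
3. Since $\psi$ can be arbitrarily small, (A1)–(A5) alone allow no uniform rate, even in $\mathbb R^3$. Zhang, Chen, Xu, and Zhang (2024) found a related obstruction for zero-respecting methods in simple bilevel optimization.

## 5. Application to variational inequality and fixed point constraints

Let $F:C\to\mathbb R^n$ be continuous, and take $f(x,y)=\langle F(x),y-x\rangle$ and $\Omega=\mathbb R^n$. Then (A1) and (A2) hold, and (2) is the variational inequality defined by $F$ on $C$.

**Algorithm 2.** Run Algorithm 1 with Step 2 in the form

$$y^i=P_C(u^i-F(u^i)),\qquad z^i=(1-t)u^i+ty^i,\qquad w^i=F(z^i).$$

Under (A3)–(A5), Theorem 3.3 and Corollary 3.4 apply. In particular, convergence is R-linear when $C$, $F$ and $T$ are semialgebraic.

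When both levels are merely monotone, the usual gap functions decrease geometrically without any error bound.

**Theorem 5.1** *Let $C$ be compact with diameter $D$, and let $S\ne\emptyset$. Suppose that $F$ is monotone and $L$-Lipschitz, $T$ is nonexpansive, and $G$ is monotone and continuous. Let $M$ bound $\|F\|$ and $\|G\|$ on $C$. Then, for $N\ge60n\log_2\max\{4,D+1,M\}$, Algorithm 2 satisfies*

$$\max_{x\in S}\langle G(x),\hat x^N-x\rangle\le2\tau_N,$$

$$\max_{x\in C}\langle F(x),\hat x^N-x\rangle\le(M+D)\sqrt{(LD^2+2M)\tau_N},$$

$$\|\hat x^N-T(\hat x^N)\|\le\sqrt{(2D+1)\tau_N}.$$

*Proof* Assumptions (A1)–(A4) hold with $\mu=0$. Let $k$ be the last completed iteration and $t=t_k<\tau_N$. Lemma 3.1 applies with $R=D$. Since $\langle G(x),u^i-x\rangle\le\langle G(u^i),u^i-x\rangle$, inequality (6) gives the first estimate.

Let $i\in\mathcal A$ and omit the index. Rule (c) did not apply, so

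$$\|u-y\|^2\le\langle F(u),u-y\rangle\le\langle F(z),u-y\rangle+LD^2t\le(2M+LD^2)t.$$

For $x\in C$, inequality (3) gives $\langle F(u),y-x\rangle\le\langle u-y,y-x\rangle$. Hence

$$\langle F(x),u-x\rangle\le\langle F(u),u-x\rangle\le(M+D)\|u-y\|.$$

Averaging with the weights $\xi_i$ gives the second estimate.

Finally, rule (b) did not apply, so $\|T(x^k)-u^i\|\le\|x^k-u^i\|+t$ for $i\in\mathcal A$. Since $x^k=\sum\xi_iu^i$,

$$\|T(x^k)-x^k\|^2=\sum_{i\in\mathcal A}\xi_i\big(\|T(x^k)-u^i\|^2-\|x^k-u^i\|^2\big)\le2Dt+t^2.$$

The third estimate follows. $\square$

Thus $O(n\log(1/\varepsilon))$ evaluations make all three quantities at most $\varepsilon$. The general dimension-free estimates cited in the introduction are polynomial in $1/\varepsilon$. As in those estimates, the first quantity may be negative, because $\hat x^N$ need not belong to $S$.

## 6. Conclusion

For strongly monotone variational inequalities in $\mathbb R^n$ with pseudomonotone equilibrium and demicontractive fixed point constraints, we have replaced a convergence statement by an explicit error estimate for a parameter-free algorithm. The estimate gives R-linear convergence under Hölder continuity and a Hölder error bound, and for all semialgebraic constraints. On the classes of Section 4, no method improves its order.

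Our lower bound uses quasi-nonexpansive mappings. We have not proved it for nonexpansive mappings, and we make no optimality claim about the Hölder exponent $\alpha$ or the arithmetic cost of a cut.
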